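# Mean Value Iterations for Continuous Quasi-Nonexpansive Mappings Can Be Made to Converge Strongly Exactly in Reflexive Banach Spaces with Compact Faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a mean value iteration whose weights are chosen by backtracking. It converges strongly to a fixed point of every continuous quasi-nonexpansive self-mapping of every closed convex subset of a Banach space $E$ if and only if $E$ is reflexive and the closed convex subsets of its unit sphere are compact. In every other space, no choice of weights succeeds for all such mappings. We also give exact conditions for quasi-nonexpansive mappings whose strong asymptotic fixed points are fixed, in both the norm and the Bregman settings. For nonexpansive mappings having a fixed point, the iteration converges in every space with the fixed point property. In contrast, for certain norms arbitrarily close to the Hilbert norm, no deterministic method based on evaluations converges for all Lipschitz quasi-nonexpansive mappings. No rate of convergence is claimed.

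## 1. Introduction

A basic task of nonlinear analysis is to approximate, in norm, a fixed point that is known to exist. Throughout, $E$ is a real Banach space with dual $E^*$, and $C$ is a nonempty, closed, and convex subset of $E$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. For $T:C\to C$, let $F(T)$ be the set of fixed points. Let $\widetilde F(T)$ be the set of *strong asymptotic fixed points*, that is, of norm limits of sequences $\{x_n\}\subset C$ with $\|x_n-Tx_n\|\to0$. If $T$ is continuous, then $\widetilde F(T)=F(T)$.

For a convex and Gâteaux differentiable $g:E\to\mathbb R$, the *Bregman distance* is
$$D_g(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle .$$
The mapping $T$ is called

(i) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$;

(ii) *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in F(T)$;

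(iii) *Bregman weak relatively nonexpansive* if $\widetilde F(T)=F(T)\neq\emptyset$ and $D_g(p,Tx)\le D_g(p,x)$ for all $x\in C$ and $p\in F(T)$.

Following Mann [1], we call $\{x_n\}$ a *mean value sequence* for $T$ if
$$x_{n+1}\in\operatorname{co}\{x_0,\dots,x_n,Tx_0,\dots,Tx_n\},\qquad n\ge0. \tag{1}$$
The Picard and Krasnoselskii–Mann iterations have this form, as does Halpern's iteration anchored at $x_0$.

Strong convergence has traditionally needed further hypotheses. The Krasnoselskii–Mann iteration can fail to converge strongly in Hilbert space [2]. For quasi-nonexpansive mappings, the classical theorems assume compactness or control of the distance to $F(T)$ [3, 4]. For nonexpansive mappings, the theorems on Halpern's iteration use smoothness of the norm [5, 6], and the projection scheme of [7] uses uniform convexity.

The shrinking projection method [8] relies on the convexity of the sets $\{z:\|z-Tx\|\le\|z-x\|\}$, which generally fails outside Hilbert spaces. Replacing the norm by $D_g$ restores convexity but changes the class of mappings; see [9–12]. In particular, Pang, Naraghirad, and Wen [9] treat class (iii) when $g$ is uniformly convex and uniformly smooth on bounded sets. They assume no demiclosedness. Separately, they solve nonmonotone variational inequalities by a topological argument that needs just one compact set.

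In this paper we ask in which spaces fixed points can be approximated without demiclosedness when the mapping is quasi-nonexpansive *for the norm itself*. Here too, one compact set decides the matter. We say that $E$ has *compact faces* if every closed convex subset of its unit sphere is norm compact. We define a single iteration of the form (1) and prove the following.

(A) It converges strongly to a fixed point for all continuous quasi-nonexpansive mappings exactly when $E$ is reflexive with compact faces (Theorem 9).

(B) It does so for all quasi-nonexpansive mappings with $\widetilde F(T)=F(T)$ exactly when $E$ is reflexive, strictly convex, and has the Kadec–Klee property (Theorem 10).

(C) It does so for all nonexpansive mappings with a fixed point whenever $E$ has the fixed point property (Corollary 8). By the recent preprint [13], this includes every reflexive space.

(D) For a strongly coercive Bregman function $g$ on a reflexive space, its Bregman version does so for class (iii) exactly when $D_g(x,u_n)\to0$ implies $u_n\to x$ (Theorem 11).

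The conditions in (A), (B), and (D) are necessary for every choice of weights, even one made with full knowledge of $T$. Theorem 12 shows that reflexivity alone does not suffice in (A) for any deterministic method based on evaluations of $T$.

The corresponding existence theory is known. Compact faces occur as property (C) in the work of García-Falset, Llorens-Fuster, and Prus [14] on mappings admitting a center. Condition (iii) of Theorem 7 is a form of Bruck's conditional fixed point property [15]. Our contribution is the passage from existence to convergence. The idea of keeping a candidate until it is refuted comes from identification in the limit [16].

## 2. Properties of Banach Spaces and Bregman Functions

The space $E$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. For $\|x^*\|=1$ and $\eta>0$, put
$$S(x^*,\eta)=\{y\in E:\|y\|\le1,\ \langle y,x^*\rangle>1-\eta\}.$$

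**Lemma 1** (see [17] and [18, Section 5.3]). *A Banach space is reflexive, strictly convex, and has the Kadec–Klee property if and only if $\operatorname{diam}S(x^*,\eta)\to0$ as $\eta\downarrow0$ for every $x^*$ of norm one.*

We use Schauder's fixed point theorem and the following classical results.

**Lemma 2.** *Let $E$ be a Banach space.*

(1) *If $E$ is not reflexive, then some $x^*\in E^*$ does not attain its norm (James; see [18]).*

(2) *Every noncompact closed convex subset of $E$ has a continuous self-mapping without fixed points (Klee [19]).*

(3) *A continuous mapping from a closed subset of $E$ into a convex set $K\subset E$ extends to a continuous mapping from $E$ into $K$ (Dugundji [20]).*

A *Bregman function* is a continuous, strictly convex, Gâteaux differentiable $g:E\to\mathbb R$ for which all sets $\{y:D_g(x,y)\le r\}$ are bounded. It is *strongly coercive* if $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. For the rest of this section, $E$ is reflexive and $g$ is a strongly coercive Bregman function with conjugate $g^*$.

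**Lemma 3** (see [21] and [9, Lemma 3]). *The mapping $\nabla g:E\to E^*$ is bijective, strictly monotone, and norm-to-weak\* continuous. The function $g^*$ is finite and Gâteaux differentiable, and $\nabla g^*=(\nabla g)^{-1}$.*

Put $V(x,w)=g(x)-\langle x,w\rangle+g^*(w)$ for $x\in E$ and $w\in E^*$. Then $V\ge0$ and $V(x,\nabla g(y))=D_g(x,y)$. Direct expansion gives
$$V(p,w)=D_g(p,x)+V(x,w)+\langle x-p,\,w-\nabla g(x)\rangle . \tag{2}$$
The function $V(p,\cdot)$ is convex and continuous. If $g\le g(p)+1$ on the ball of radius $\rho$ about $p$, then $V(p,w)\ge\rho\|w\|-1$. Hence the sublevel sets of $V(p,\cdot)$ are weakly compact.

For a continuous convex $f:E\to\mathbb R$, the *Bregman $f$-projection* $\operatorname{Proj}^{f,g}_C(w)$ of [9] is the minimizer of $V(\cdot,w)+f$ over $C$. It exists by coercivity and is unique by strict convexity. It is the point $z\in C$ satisfying the optimality condition
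$$\langle y-z,\nabla g(z)-w\rangle+f(y)-f(z)\ge0,\qquad\forall y\in C. \tag{3}$$
For $f=0$, relations (2) and (3) give
$$D_g\big(p,\operatorname{Proj}^{0,g}_C(w)\big)\le V(p,w),\qquad\forall p\in C. \tag{4}$$

We say that $g$ has *property* (U) if, for every $x\in E$ and every sequence $\{u_n\}$,
$$D_g(x,u_n)\to0\quad\Longrightarrow\quad u_n\to x .$$
The gradient inequality at $y$ yields $D_g(x,y)\ge g(x)+g(y)-2g\big(\tfrac{x+y}2\big)$. Thus (U) holds when $g$ is uniformly convex on bounded sets. It also holds for $g=\|\cdot\|^2$ when the norm is smooth and locally uniformly convex. Every reflexive space has an equivalent norm that is locally uniformly convex and Fréchet differentiable [22].

## 3. Properties of the Backtracking Mean Value Iteration

We work with one of two kinds of *means* of points $y_1,\dots,y_k\in C$, with weights $\lambda_i\ge0$ summing to one:
$$\sum_i\lambda_iy_i\quad\text{(arithmetic)},\qquad \operatorname{Proj}^{0,g}_C\Big(\sum_i\lambda_i\nabla g(y_i)\Big)\quad\text{(Bregman)}. \tag{5}$$
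Means are arithmetic unless stated otherwise. A *Bregman mean value sequence* is defined as in (1), with Bregman means.

Let $T:C\to C$ be any mapping. Call a subset of $C$ *stable* if it is closed under $T$ and under means with rational weights.

For $z\in C$, we build a list $z^{[0]},z^{[1]},\dots$ in rounds, starting from $z^{[0]}=z$. In round $m=1,2,\dots$, take the entries present at the start of the round. Append their images under $T$, and then all their means whose weights are multiples of $1/m!$. Repetitions are kept. The list has three properties:

- $z^{[1]}=Tz$;
- every entry after the first is the image of an earlier entry or a mean of earlier entries;
- the set $H(z)$ of all entries is the smallest stable set containing $z$.

Only these properties will be used, so any other enumeration having them is allowed.

The iteration runs through the list of a point $z$ and treats each entry as a new starting point, with a smaller radius. It abandons $z$ as soon as an entry falls outside the radius assigned to $z$.

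**Definition 4.** Let $x_0\in C$, $r_0=+\infty$, and $r_k=2^{-k}$ for $k\ge1$. To each finite string $s$ of positive integers, of length $|s|$, attach a point by
$$z_\emptyset=x_0,\qquad z_{(s,i)}=z_s^{[i]}.$$
The empty string is *admissible*. The *child* $(s,i)$ of $s$ is admissible if $s$ is admissible and
$$\|z_s^{[l]}-z_s\|\le r_{|s|},\qquad 1\le l\le i. \tag{6}$$
Set $s_0=\emptyset$. Given $s_n=(i_1,\dots,i_k)$, define $s_{n+1}$ as follows.

(a) If $(s_n,1)$ is admissible, then $s_{n+1}=(s_n,1)$.

(b) Otherwise $s_{n+1}=(i_1,\dots,i_{j-1},i_j+1)$, where $j\le k$ is the largest index for which this string is admissible.

The *backtracking mean value iteration* is $x_n=z_{s_n}$.

Since $r_0=+\infty$, all strings of length one are admissible. Hence the rule is well defined.

**Lemma 5.** *The sequence $\{x_n\}$ is a mean value sequence for the chosen kind of means. Computing $x_{n+1}$ requires the values of $T$ only at $x_0,\dots,x_n$.*

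*Proof.* By induction, when $s_n=(i_1,\dots,i_k)$ is reached, the empty string and all strings $(i_1,\dots,i_{j-1},l)$ with $j\le k$ and $l\le i_j$ have been visited. Rule (a) examines $Tx_n$. Rule (b) examines the points $z_t^{[i_j+1]}$ with $t=(i_1,\dots,i_{j-1})$. Each of these is an image or a mean of points $z_t^{[l]}$ with $0\le l\le i_j$, and those points are among $x_0,\dots,x_n$. ∎

**Theorem 6.** *Let $C$ be a nonempty, closed, and convex subset of a Banach space, let $T:C\to C$, and fix either kind of means. Assume that*
$$\text{for all } z\in C \text{ and } \varepsilon>0,\ \text{some stable set of diameter at most } \varepsilon \text{ meets } H(z). \tag{7}$$
*Then, for every $x_0\in C$, the iteration converges strongly to a point of $\widetilde F(T)$.*

*Proof.* Call $s$ *persistent* if $s_n$ begins with $s$ for all large $n$. The strings $s_n$ increase lexicographically. They enter the set of strings beginning with $s$ only at $s$ itself, and once they leave this set they never return. The proof has three steps.

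*Step 1. A visited string $s$ whose children are all admissible is persistent.*

At $s$, rule (a) applies. At a proper extension of $s$, either (a) applies or the index $j=|s|+1$ is available in (b). In each case the next string begins with $s$.

*Step 2. Every persistent string $s$ has a persistent child.*

Suppose not. Since $s$ is persistent, it is followed by $(s,1)$. If $(s,i)$ is visited, the iteration eventually leaves the strings beginning with $(s,i)$. The next string still begins with $s$, so it is $(s,i+1)$. Therefore every child of $s$ is visited.

By (7), some entry $z_s^{[i]}$ lies in a stable set $L$ with $\operatorname{diam}L\le r_{|s|+1}$. We may assume $i\ge1$, because $z_s\in L$ implies $z_s^{[1]}=Tz_s\in L$. The whole list of $z_{(s,i)}$ lies in $L$, so all children of $(s,i)$ satisfy (6). By Step 1, $(s,i)$ is persistent, a contradiction.

*Step 3. Convergence.*

The empty string is persistent. By Step 2, there are persistent strings $\sigma_k$ of length $k$, each extending the preceding one. Fix $k\ge1$. For all large $n$, the string $s_n$ is admissible and begins with $\sigma_k$. Hence (6) gives
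$$\|x_n-z_{\sigma_k}\|\le\sum_{j\ge k}r_j=2^{1-k}.$$
Thus $\{x_n\}$ is a Cauchy sequence. Its limit $q$ lies in $C$, and $z_{\sigma_k}\to q$. Since $\sigma_k$ has an admissible child, (6) with $l=1$ gives $\|Tz_{\sigma_k}-z_{\sigma_k}\|\le2^{-k}$. Therefore $q\in\widetilde F(T)$. ∎

## 4. Applications to Quasi-Nonexpansive Mappings

We begin with a result for an individual mapping, valid in every Banach space.

**Theorem 7.** *Let $C$ be a nonempty, closed, and convex subset of a Banach space, and let $T:C\to C$ be continuous and quasi-nonexpansive. The following assertions are equivalent:*

(i) *for every $x_0\in C$, the iteration converges strongly to a fixed point of $T$;*

(ii) *for every $x_0\in C$, some mean value sequence starting at $x_0$ has a weak cluster point in $F(T)$;*

(iii) *every nonempty, bounded, closed, and convex $K\subset C$ with $T(K)\subset K$ contains a fixed point.*

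*Proof.* Lemma 5 gives (i)⇒(ii). A mean value sequence starting in $K$ stays in $K$, which is weakly closed. This gives (ii)⇒(iii).

Assume (iii). The intersection of $C$ with a closed ball centered at a fixed point is stable. In particular, each $H(z)$ is bounded. Its closure is convex, and it is $T$-invariant by continuity. So the closure contains a fixed point $q$. The stable set $\{y\in C:\|y-q\|\le\varepsilon/2\}$ meets $H(z)$. Thus (7) holds, and Theorem 6 gives (i). ∎

Recall that $E$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty, bounded, closed, and convex subset of $E$ has a fixed point.

**Corollary 8.** *Let $E$ have the fixed point property, and let $T:C\to C$ be nonexpansive. If $F(T)\ne\emptyset$, in particular if $C$ is bounded, then the iteration converges strongly to a fixed point from every $x_0\in C$.*

*Proof.* The mapping $T$ is continuous and quasi-nonexpansive, and it satisfies Theorem 7(iii). ∎

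Reflexive spaces with normal structure have the fixed point property [23]. The preprint [13] establishes it for every real reflexive Banach space, in its given norm. With that theorem, Corollary 8 holds in all reflexive spaces. No proof in this paper depends on [13].

**Theorem 9.** *For a Banach space $E$, the following assertions are equivalent:*

(i) *$E$ is reflexive and has compact faces;*

(ii) *for every nonempty, closed, and convex $C\subset E$, every continuous quasi-nonexpansive $T:C\to C$, and every $x_0\in C$, the iteration converges strongly to a fixed point;*

(iii) *for every continuous quasi-nonexpansive $T:E\to E$ and every $x_0\in E$, some mean value sequence starting at $x_0$ has a weak cluster point in $F(T)$.*

*Proof.* (i)⇒(ii). Let $K$ be as in Theorem 7(iii), and take $p\in F(T)$. Let $K_p$ be the set of points of $K$ nearest to $p$. It is closed and convex, and it is nonempty by reflexivity. It is $T$-invariant because $\|Tx-p\|\le\|x-p\|$. It either equals $\{p\}$ or lies in a sphere centered at $p$, so it is compact. Schauder's theorem gives a fixed point in $K_p$, and Theorem 7 applies.

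(ii)⇒(iii) follows from Lemma 5.

(iii)⇒(i). Suppose that (i) fails. It suffices to find a continuous $T:E\to E$ with $\|Tx\|\le\|x\|$ and $F(T)=\{0\}$ that leaves invariant a nonempty closed convex set not containing $0$. There are two cases.

*Case 1. The unit sphere contains a noncompact closed convex set $K$.* By Lemma 2, there is a continuous $R:E\to K$ with no fixed point in $K$. Put
$$Tx=\frac{\min\{\|x\|,1\}}{1+\operatorname{dist}(x,K)}\,Rx .$$
Then $T=R$ on $K$, $T0=0$, and $\|Tx\|<\|x\|$ for $x\notin K\cup\{0\}$. So $T$ has the required properties.

*Case 2. The space is not reflexive.* Choose $x^*$ of norm one that does not attain its norm, and let $K=\{x:\langle x,x^*\rangle=1\}$. Choose $y_k\in K$ with $\|y_k\|<1+\frac1{k+1}$ for $k\ge1$.

Define $\gamma:(1,\infty)\to K$ by $\gamma(1+1/k)=y_k$, by linear interpolation between these points, and by $\gamma(t)=y_1$ for $t\ge2$. Then $\gamma$ is continuous and bounded, and $\|\gamma(t)\|<t$. Put
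$$Tx=\langle x,x^*\rangle\,\gamma\!\left(\frac{\|x\|}{|\langle x,x^*\rangle|}\right)\quad\text{if }\langle x,x^*\rangle\ne0,$$
and $Tx=0$ otherwise. The argument of $\gamma$ exceeds $1$ because $x^*$ does not attain its norm. Since $\gamma$ is bounded, $T$ is continuous. Finally, $T(K)\subset K$ and $\|Tx\|<\|x\|$ for $x\neq0$. ∎

Condition (i) holds in every strictly convex reflexive space and in every reflexive space with the Kadec–Klee property. For example, it holds in $(\bigoplus_n\ell_\infty^n)_{\ell_2}$, which is neither strictly convex, smooth, nor superreflexive.

We next drop continuity.

**Theorem 10.** *For a Banach space $E$, the following assertions are equivalent:*

(i) *$E$ is reflexive, strictly convex, and has the Kadec–Klee property;*

(ii) *for every nonempty, closed, and convex $C\subset E$, every quasi-nonexpansive $T:C\to C$ with $\widetilde F(T)=F(T)$, and every $x_0\in C$, the iteration converges strongly to a fixed point;*

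(iii) *for every quasi-nonexpansive $T:E\to E$ with $\widetilde F(T)=F(T)$ and every $x_0\in E$, some mean value sequence starting at $x_0$ has a weak cluster point in $F(T)$.*

*Proof.* (i)⇒(ii). Fix $p\in F(T)$ and $z\in C$, and let $m=\operatorname{dist}(p,H(z))$. For $\eta>0$, the set
$$L_\eta=\{y\in H(z):\|y-p\|<m+\eta\}$$
is nonempty and stable. If $m=0$, its diameter is at most $2\eta$.

Suppose $m>0$. The closure of $H(z)$ is convex, so by separation there is $x^*$ of norm one with $\langle y-p,x^*\rangle\ge m$ on $H(z)$. Hence
$$L_\eta\subset p+(m+\eta)\,S\Big(x^*,\frac{2\eta}{m+\eta}\Big).$$
By Lemma 1, $\operatorname{diam}L_\eta\to0$ as $\eta\downarrow0$. Thus (7) holds, and Theorem 6 applies.

(ii)⇒(iii) follows from Lemma 5.

(iii)⇒(i). If (i) fails, Lemma 1 gives $x^*$ of norm one and $\delta>0$ with $\operatorname{diam}S(x^*,\eta)>2\delta$ for all $\eta>0$. Let $K=\{x:\langle x,x^*\rangle>1\}$. For $x\in K$, we have $t=\|x\|>1$, and
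$$\{y\in K:\|y\|\le t\}=t\,S(x^*,1-1/t)$$
has diameter greater than $2\delta$. Choose $Tx$ in this set with $\|Tx-x\|\ge\delta$. Put $Tx=0$ for $x\notin K$.

Then $\|Tx\|\le\|x\|$ and $\|x-Tx\|\ge\min\{\|x\|,\delta\}$ on $E$. So $T$ is quasi-nonexpansive and $\widetilde F(T)=F(T)=\{0\}$. A mean value sequence starting in $K$ stays in $K$. It cannot have $0$ as a weak cluster point, so (iii) fails. ∎

**Theorem 11.** *Let $E$ be reflexive, let $g$ be a strongly coercive Bregman function on $E$, and use Bregman means. The following assertions are equivalent:*

(i) *$g$ has property* (U);

(ii) *for every nonempty, closed, and convex $C\subset E$, every Bregman weak relatively nonexpansive $T:C\to C$, and every $x_0\in C$, the iteration converges strongly to a fixed point;*

(iii) *for every Bregman weak relatively nonexpansive $T:E\to E$ and every $x_0\in E$, some Bregman mean value sequence starting at $x_0$ converges strongly to a fixed point.*

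*Moreover, under* (i), *the iteration converges strongly to a point of $\widetilde F(T)$ for any $T:C\to C$ that admits one point $p\in C$ with*
$$D_g(p,Tx)\le D_g(p,x),\qquad\forall x\in C. \tag{8}$$

*Proof.* We first prove the last assertion, which contains (i)⇒(ii). Fix $z\in C$ and put $m=\inf_{y\in H(z)}D_g(p,y)$. If $u$ is the Bregman mean in (5), then (4) and convexity give
$$D_g(p,u)\le V\Big(p,\sum_i\lambda_i\nabla g(y_i)\Big)\le\sum_i\lambda_iD_g(p,y_i). \tag{9}$$
By (8) and (9), the nonempty set $L_\eta=\{y\in H(z):D_g(p,y)<m+\eta\}$ is stable for each $\eta>0$.

Let $W$ be the closed convex hull of $\nabla g(H(z))$. The first inequality in (9) shows that $V(p,\cdot)\ge m$ on all rational convex combinations of points of $\nabla g(H(z))$. By continuity, $\inf_WV(p,\cdot)=m$. By weak compactness of sublevel sets, this infimum is attained at some $\bar w\in W$.

Put $\bar x=\nabla g^*(\bar w)$. Then $D_g(p,\bar x)=m$, and optimality gives $\langle\bar x-p,w-\bar w\rangle\ge0$ for $w\in W$. Now (2) yields
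$$D_g(\bar x,y)\le D_g(p,y)-m<\eta,\qquad\forall y\in L_\eta .$$
By (U), $\operatorname{diam}L_\eta\to0$ as $\eta\downarrow0$. Theorem 6 applies.

(ii)⇒(iii) follows from Lemma 5.

(iii)⇒(i). Suppose that $D_g(\bar x,u_n)\to0$ while $\inf_n\|u_n-\bar x\|>0$. Put $w_n=\nabla g(u_n)$ and $\bar w=\nabla g(\bar x)$. Since $V(\bar x,w_n)\to0$, the sequence $\{w_n\}$ is bounded. Each of its weak cluster points $w$ satisfies $V(\bar x,w)=0$, that is, $w=\bar w$. Hence $w_n\rightharpoonup\bar w$.

By Lemma 3, a convergent subsequence of $\{u_n\}$ could only have the limit $\bar x$, so there is none. Passing to a subsequence, we may assume $\|u_n-u_k\|\ge2\delta>0$ for $n\ne k$.

By Baire's theorem, there is $v\in E$ with $\langle v,w_n-\bar w\rangle\ne0$ for all $n$. After passing to a further subsequence and possibly replacing $v$ by $-v$, all these numbers are positive. Put
$$p=\bar x-v,\qquad K=\{y\in E:\langle v,\nabla g(y)-\bar w\rangle>0\}.$$
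Then $u_n\in K$, and (2) becomes
$$D_g(p,y)=D_g(p,\bar x)+D_g(\bar x,y)+\langle v,\nabla g(y)-\bar w\rangle .$$
Thus $D_g(p,y)>D_g(p,\bar x)$ on $K$, while $D_g(p,u_n)\to D_g(p,\bar x)$. For $y\in K$, we can therefore choose $Ty$ among the $u_n$ so that $D_g(p,Ty)\le D_g(p,y)$ and $\|Ty-y\|\ge\delta$. Put $Ty=p$ for $y\notin K$.

Strict monotonicity gives $\langle v,\nabla g(p)-\bar w\rangle<0$. By Lemma 3, $p$ lies outside the norm closure of $K$. Since $\|y-Ty\|\ge\min\{\|y-p\|,\delta\}$, we have $\widetilde F(T)=F(T)=\{p\}$. So $T$ is Bregman weak relatively nonexpansive. A Bregman mean value sequence starting in $K$ stays in $K$ and cannot converge to $p$. Hence (iii) fails. ∎

The necessity statements above concern mean value sequences. We now allow arbitrary ones. A *deterministic method* chooses, for each $n\ge0$, an evaluation point $y_n$ and an output $x_n$, both as arbitrary functions of $Ty_0,\dots,Ty_{n-1}$. There is no restriction on memory or computability.

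**Theorem 12.** *For every $\varepsilon>0$, there is a norm on the Hilbert space $E=\ell_2\times\ell_2$, within a factor $1+\varepsilon$ of the Hilbert norm, with the following property. For every deterministic method there is a Lipschitz quasi-nonexpansive $T:E\to E$, having exactly one fixed point, such that the outputs do not converge weakly to that point.*

*Proof.* Write $|\cdot|$ for the norm of $\ell_2$, and set
$$\|(u,w)\|=\max\big\{(|u|^2+|w|^2)^{1/2},\ (1+\varepsilon)|u|\big\}.$$

*Step 1. The hidden points.*

Choose an orthonormal family $e,e',b_m,a_{k,l}$ in $\ell_2$, where $m\ge0$ and $k,l\ge1$. For $\alpha\in\{0,1,2\}^{\mathbb N}$, call a position $l\ge1$ a *mark* if $\alpha_l=2$. Put $c(\alpha)=\sum_l\alpha_l4^{-l}$, which is a continuous injection. Define
$$p_\alpha=\begin{cases}c(\alpha)e'+e+\sum_{k}2^{-k}a_{k,l_k},&\text{if }\alpha\text{ has infinitely many marks }l_1<l_2<\cdots,\\[2pt] c(\alpha)e'-e+b_m,&\text{otherwise,}\end{cases}$$
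where $m$ is the last mark, or $m=0$ if there is none.

Write $\alpha|N$ for the first $N$ terms of $\alpha$. Let $G_{\alpha|N}=\{p_\beta:\beta|N=\alpha|N\}$ and
$$d_\alpha(u)=\sup_{N\ge1}2^{-N}\min\{1,\operatorname{dist}(u,G_{\alpha|N})\}.$$
This function is $1$-Lipschitz, and $d_\alpha(u)\le|u-p_\alpha|$. Furthermore,
$$d_\alpha(u)>2^{-N}\ \text{ and }\ \beta|N=\alpha|N\quad\Longrightarrow\quad d_\beta(u)=d_\alpha(u). \tag{10}$$

We claim that $d_\alpha$ vanishes only at $p_\alpha$. If $d_\alpha(u)=0$, there are $\beta^N$ with $\beta^N|N=\alpha|N$ and $p_{\beta^N}\to u$. Then $c(\beta^N)\to c(\alpha)$. The $e$-coordinates show that, for large $N$, all $\beta^N$ fall under the same case of the definition.

In the first case, the components in $\overline{\operatorname{span}}\{a_{k,l}:l\ge1\}$ converge for each $k$. So the $k$th mark of $\beta^N$ is eventually constant, and it is the $k$th mark of $\alpha$. In the second case, the index $m$ of $\beta^N$ is eventually constant. So $\alpha$ has finitely many marks and the same index $m$. In both cases $u=p_\alpha$.

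*Step 2. The mappings.*

Let $R$ be the right shift on $\ell_2$ and $\xi=(1,0,0,\dots)$. Adapting Kakutani's example [24], put
$$T_\alpha(u,w)=(u,w'),\qquad w'=\big(\varepsilon d_\alpha(u)-|w|\big)^+\xi+Rw .$$
This mapping is Lipschitz. If $w'=w$, all coordinates of $w$ are equal. Then $w=0$, and hence $d_\alpha(u)=0$. Thus $q_\alpha=(p_\alpha,0)$ is the only fixed point.

If $|w|\ge\varepsilon d_\alpha(u)$, then $|w'|=|w|$, and the distance to $q_\alpha$ is unchanged. Otherwise $|w'|\le\varepsilon d_\alpha(u)\le\varepsilon|u-p_\alpha|$, and
$$\|T_\alpha(u,w)-q_\alpha\|=(1+\varepsilon)|u-p_\alpha|\le\|(u,w)-q_\alpha\|.$$
So $T_\alpha$ is quasi-nonexpansive.

*Step 3. Diagonalization.*

Fix a method, and run it on $T_\alpha$. If none of $y_0,\dots,y_{n-1}$ has first component $p_\alpha$, then (10) and induction give the following: there is $N$ such that $y_n$ and $x_n$ are the same for all $T_\beta$ with $\beta|N=\alpha|N$.

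Call $\alpha$ *exposed* if some $y_n$ has first component $p_\alpha$. Take the least such $n$ and a corresponding $N$. The pair $(n,\alpha|N)$ determines $y_n$, hence $p_\alpha$, hence $\alpha$. So only countably many $\alpha$ are exposed.

Suppose that $x_n\rightharpoonup q_\alpha$ for every $\alpha$. We build strictly increasing finite strings $t_j$ and integers $n_j$, starting with $t_0=\emptyset$ and $n_0=0$. Given $t_{j-1}$, choose an unexposed extension $\beta$ with infinitely many marks if $j$ is even, and with finitely many marks if $j$ is odd. This is possible because there are uncountably many extensions of each kind.

For $T_\beta$, some output $x_{n_j}$ with $n_j>n_{j-1}$ has the $e$-coordinate of its first component within $1/2$ of $(-1)^j$. Let $t_j$ be an initial segment of $\beta$, longer than $t_{j-1}$, that forces this output.

Let $\alpha$ be the union of the $t_j$. For $T_\alpha$, these coordinates of the outputs do not converge, a contradiction. ∎

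## 5. Applications to Variational Inequalities

Let $A:C\to E^*$ be norm continuous, and let $f:E\to\mathbb R$ be continuous and convex. As in [9], we seek $x\in C$ such that
$$\langle y-x,Ax\rangle+f(y)-f(x)\ge0,\qquad\forall y\in C. \tag{11}$$
A point $p\in C$ is a *Minty solution* if it belongs to all the closed convex sets
$$Q_y=\{u\in C:\langle u-y,Ay\rangle+f(u)-f(y)\le0\},\qquad y\in C .$$
When $A$ is monotone, every solution of (11) is a Minty solution.

Let $E$ be reflexive, let $g$ be a strongly coercive Bregman function, and assume that a Minty solution exists. We use a line search of the type introduced in [25, 26]. For $x\in C$, put
$$z=\operatorname{Proj}^{f,g}_C(\nabla g(x)-Ax),\qquad \theta(x)=\langle x-z,\nabla g(x)-\nabla g(z)\rangle .$$
By (3), $x$ solves (11) exactly when $z=x$, that is, when $\theta(x)=0$. Also by (3),
$$\langle x-z,Ax\rangle+f(x)-f(z)\ge\theta(x).$$
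By continuity of $A$, there is therefore a largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $y=x+t(z-x)$ satisfies
$$\langle x-z,Ay\rangle+f(x)-f(z)\ge\tfrac12\theta(x). \tag{12}$$
With this $y$, define $Tx=\operatorname{Proj}^{0,g}_{Q_y}(\nabla g(x))$. This mapping may be discontinuous.

**Theorem 13.** *Let $E$ be reflexive, and let $g$ be a Fréchet differentiable, strongly coercive Bregman function with property* (U). *Let $A$ and $f$ be as above, and assume that a Minty solution exists. Then the iteration for $T$, with Bregman means, converges strongly to a solution of* (11) *from every $x_0\in C$.*

*Proof.* By (4), a Minty solution satisfies (8). In view of Theorem 11, it suffices to show that every point of $\widetilde F(T)$ solves (11).

*Step 1. The operator $\operatorname{Proj}^{f,g}_C$ is norm continuous.*

Let $w_n\to w$, with projections $z_n$ and $z$. Adding the two inequalities (3) gives
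$$D_g(z_n,z)+D_g(z,z_n)\le\|z_n-z\|\,\|w_n-w\|.$$
Strong coercivity makes $\{z_n\}$ bounded. Hence $D_g(z,z_n)\to0$, and (U) gives $z_n\to z$. The gradient of a Fréchet differentiable convex function is norm continuous. Therefore $z$ and $\theta(x)$ depend continuously on $x$.

*Step 2. Every $x\in\widetilde F(T)$ satisfies $\theta(x)=0$.*

Let $u_n\to x$ and $Tu_n\to x$, and suppose that $\theta(x)>0$. For some $t_0=2^{-k}$, inequality (12) is strict at $x$. By Step 1, it holds with $t_0$ at $u_n$ for large $n$. So the step sizes at $u_n$ are eventually at least $t_0$, and along a subsequence they equal a constant $t>0$.

The corresponding points $y_n$ converge to $y=x+t(z-x)$, and (12) holds in the limit. Convexity of $f$ then gives
$$\langle x-y,Ay\rangle+f(x)-f(y)\ge\tfrac t2\,\theta(x)>0 .$$
On the other hand, $Tu_n\in Q_{y_n}$ and $Tu_n\to x$ imply $x\in Q_y$. This is a contradiction. ∎

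**Remark 14.** Our results compare with earlier ones as follows.

(1) Theorems 9 and 10 concern quasi-nonexpansiveness for the norm. They require no uniform convexity, smoothness, demiclosedness, compactness of $C$, or error bound, and their conditions on $E$ are exact for mean value sequences.

(2) Theorem 11 replaces the uniform convexity and uniform smoothness in [9, Theorem 14] by (U), and it projects only onto $C$. For $g=\|\cdot\|^2$, Kimura and Takahashi [10] had already removed uniformity from the shrinking projection method. Theorem 13 illustrates Theorem 11; solving variational inequalities under a Minty condition is not itself new.

(3) Condition (7) is unchanged by an equivalent renorming. So in Theorems 9 and 10 it suffices that the hypotheses hold for some equivalent norm, which the iteration need not know.

(4) The iteration is an exhaustive search and uses unbounded memory. We do not estimate its speed. Unlike in [8–10], its limit is not identified as a projection of $x_0$ onto $F(T)$.
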